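# Lower Bounds for Clustering with Lower-Bounded Sizes

Claude

*Autonomous unpublished manuscript*

### Worst Average Distortion Is Harder than Worst Radius or Diameter

**Abstract** Abu-Khzam, Bazgan, Casel and Fernau studied nine objectives for partitioning objects into clusters of cardinality at least $k$. For metric distances, the worst radius and the worst diameter are 2-approximable, and they asked for a constant ratio for the worst average distortion. We show that no such constant is below 3, unless P = NP. Approximation within $3-\varepsilon$ is NP-hard for every sufficiently large fixed $k$, even for points in three-dimensional Euclidean space. We also raise the lower bound for the size-weighted version from $\frac{k}{k-1}$ to 2 for all $k\ge 3$. For the accumulated objectives and sufficiently large fixed $k$, we prove lower bounds of $2-\varepsilon$ for radius and diameter and $1+\ln 2-\varepsilon$ for average distortion.

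**Keywords** Clustering · Inapproximability · Facility location · Anonymisation

## 1 Introduction

In anonymisation and in facility location, a cluster is often useless unless it reaches a given size, while the number of clusters does not matter. Abu-Khzam et al. [1] collected such tasks in the problem $(\|\cdot\|,f)$-$k$-CLUSTER. It combines one of three local measures $f$ with one of three ways $\|\cdot\|$ to aggregate them.

For metric distances, their results settle two of the nine variants: the worst radius and the worst diameter can be approximated within 2, and no better for $k\ge3$ unless P = NP. The size-weighted versions of these two lie between 2 and 4 for $k\ge4$. For the other five variants, [1] gives no lower bound that stays away from 1 as $k$ grows, and we are not aware of a later one. The follow-up work of Casel [6] concerns non-metric distances. One could therefore hope for ratio 2 throughout the framework, or even for ratios that tend to 1.

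We give lower bounds for all five variants. The main one concerns the worst average distortion, whose approximability is the concluding question of [1]. For large $k$, its ratio cannot be brought below $3-\varepsilon$. The reason is that the size constraint can force objects to be handed on from cluster to cluster, and this can be three times as expensive in one direction as in the other. A symmetric distance can thus simulate a directed network.

Section 2 recalls the model, and Sect. 3 proves the main result. Sections 4 and 5 treat the worst weighted cost and the accumulated cost. Earlier work is discussed where it is used, and Table 1 in the conclusions lists all bounds.

## 2 The Model

An instance is a finite set $V$ of objects with a distance $d$ that satisfies the triangle inequality. In the language of [1], it is a complete graph with edge-weights $d$. A *$k$-cluster* is a partition $\mathfrak P$ of $V$ into sets of cardinality at least $k$. The local measures are

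$$\mathrm{rad}(P)=\min_{c\in P}\max_{x\in P}d(c,x),\qquad \mathrm{diam}(P)=\max_{x,y\in P}d(x,y),\qquad \mathrm{avg}(P)=\frac1{|P|}\min_{c\in P}\sum_{x\in P}d(c,x).$$

An object $c$ that attains the respective minimum is *central* for $P$. For a local measure $f$, the three global costs are:

- **Worst local cost** $\|\cdot\|_\infty$: $\max_{P\in\mathfrak P} f(P)$.
- **Worst weighted local cost** $\|\cdot\|_\infty^w$: $\max_{P\in\mathfrak P}|P|f(P)$.
- **Accumulated weighted local cost** $\|\cdot\|_1^w$: $\sum_{P\in\mathfrak P}|P|f(P)$.

> $(\|\cdot\|,f)$-$k$-CLUSTER
> **Input:** A set $V$ with a metric $d$.
> **Output:** A $k$-cluster of $V$ of minimum global cost.

The number $k$ is a constant in all our reductions. Some of them place several objects at one *site*. After fixing a central object for each cluster, we say that a cluster is *based* at the site of this object. Its members from other sites are its *guests*. The *load* of $P$ is $|P|\cdot\mathrm{avg}(P)$, the sum of the distances to its central object.

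## 3 Worst Local Cost

In this section we consider $(\|\cdot\|_\infty,\mathrm{avg})$-$k$-CLUSTER, which is NP-hard by [1, Theorems 5 and 7]. We use two known ideas. Svitkina [15] and Ahmadian and Swamy [3] treat a site with slightly fewer than $k$ objects as a demand, and a dissolved site as a supply. Chains of clusters with two shifted states are common in geometric reductions, see [9], and see [8] for geometric hardness with lower-bounded sizes.

We add two observations. Below ratio 3, a suitable chain carries supply in only one direction. Also, one large and distant site can limit the number of dissolved sites without supplying any objects itself.

We reduce from the following problem, where $N[u]$ denotes the closed neighbourhood of $u$.

> $\Delta$-DOMINATING SET
> **Input:** A graph $H$ on $\{1,\dots,n\}$ with $|N[u]|\le\Delta$ for all $u$.
> **Output:** A smallest set $D$ with $D\cap N[u]\neq\emptyset$ for all $u$.

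Chlebík and Chlebíková [7] showed that, for every sufficiently large constant $\Delta$, this problem is NP-hard to approximate within $\ln\Delta-O(\ln\ln\Delta)$. We fix a $\Delta$ for which approximation within 24 is NP-hard.

Let $d$ be the $\ell_p$-distance on $\mathbb R^3$ for any fixed $1\le p\le\infty$. We only use that it lies between the $\ell_\infty$- and the $\ell_1$-distance. Fix a rational $0<\delta\le\frac18$ and an integer $k\ge 5000\Delta^2/\delta^2$. Put $\eta=\delta/(2\Delta)$ and $g=3/\eta$. Then

$$\delta k>3g\qquad\text{and}\qquad 343\Delta g\le \tfrac k2-1. \tag{1}$$

Given $H$ and $m\in\{1,\dots,n\}$, we build an instance $I(H,m)$. Call $(v,u)$ an *arc* if $u\in N[v]$. Greedily give each arc an *offset* from $\{\eta,2\eta,\dots,2\Delta\eta\}$ so that arcs with the same first or the same second component get different offsets. All offsets are at most $\delta$. The sites are the following.

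- For each vertex $v$, a *source* $s_v=(10v,0,0)$ holds $k$ objects.
- For each vertex $u$, a *pool* $t_u=(0,10u,10)$ holds $|N[u]|-1$ objects.
- For each arc $(v,u)$, let $q_0,\dots,q_L$ be the integer points along the axis-parallel route
 $$s_v\to(10v,10u,0)\to(10v,10u,10)\to t_u .$$
 Its length $L=10(u+v+1)$ is even. For $0<i<L$, create the site $w_i=q_i+(0,0,o)$, where $o$ is the offset of the arc. For odd $i$ it is an *anchor* and holds $k-1$ objects. For even $i$ it is a *token* and holds one object. These sites form the *wire* $(v,u)$. We write $w_0=s_v$ and $w_L=t_u$.
- With $R=20n+11$, the *depot* $(-R,0,0)$ holds $M=2mk^2R$ objects.

The instance has polynomial size. The *gate* of the wire $(v,u)$ consists of the anchor $a=w_{10u+3}$, the token $b=w_{10u+4}$ and the anchor $a'=w_{10u+5}$. These lie on the vertical segment of the route, so

$$d(a,b)=d(b,a')=1,\qquad d(a,a')=2 .$$

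We cut every wire between $b$ and $a'$. The set $\mathrm{Low}(v)$ consists of $s_v$ and the sites up to and including $b$ on all wires $(v,\cdot)$. The set $\mathrm{Up}(u)$ consists of $t_u$ and the sites from $a'$ onwards on all wires $(\cdot,u)$. These $2n$ *parts* partition the sites other than the depot.

**Lemma 1** *The sites of $I(H,m)$ have the following properties.*

(a) *Distinct sites have distance at least $\eta$. At most $343\Delta$ sites are at distance less than 3 from any given site. The distance from the depot to any other site lies in $[R,2R]$.*

(b) *Let $x$ be a source or an anchor, and let $y$ be a site in a different part with $d(x,y)<3$. Then $x$ and $y$ belong to the same gate. If $x$ is its anchor $a$, then $y=a'$.*

(c) *The only sources or anchors at distance less than 3 from the token $b$ of a gate are the anchors $a,a'$ of that gate.*

*Proof* Call the third coordinate the *height*. An integer point on the route of $(v,u)$ determines $v$ if its height is below 10, and determines $u$ otherwise. So each integer point gives rise to at most $\Delta$ sites, and these have different offsets. Sites that arise from different integer points have distance at least $1-\delta\ge\eta$. If two sites have distance less than 3, their integer points differ by at most 3 in each coordinate, which leaves $7^3=343$ possibilities. All sites except the depot lie in $[0,10n]^2\times[0,11]$. This proves (a).

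Two different parts $\mathrm{Low}(\cdot)$ are at least 10 apart in the first coordinate, and two different parts $\mathrm{Up}(\cdot)$ in the second. So in (b), one of the two sites lies in a lower part and has height at most $4+\delta$, and the other lies in an upper part and has height at least 5. Both heights are then strictly between 2 and 8, so both sites lie on vertical segments. Different vertical segments are at least 10 apart, hence the sites belong to the same wire. Before adding the offset, their heights are $(3,5)$, $(4,5)$ or $(4,6)$. The last pair consists of two tokens and is excluded. This proves (b).

Likewise, a site at distance less than 3 from $b$ has height strictly between 1 and 8, so it lies on the same vertical segment as $b$. The anchors there have odd integer distances from $b$, which gives (c). □

**Lemma 2** *If $H$ has a dominating set $D$ with $|D|\le m$, then $I(H,m)$ has a $k$-cluster of worst average distortion at most $(1+\delta)/k$.*

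*Proof* For each $u$, choose one $v\in D\cap N[u]$ and call the wire $(v,u)$ *active*. All other wires are *idle*.

Each anchor $w_i$ forms a cluster with one further object. It takes this object from $w_{i-1}$ on an active wire and from $w_{i+1}$ on an idle wire. Such a cluster has $k$ objects and load at most $1+\delta$. Every token is used exactly once. Every pool $t_u$ is used up, since exactly $|N[u]|-1$ idle wires end there.

A source $s_v$ with $v\notin D$ keeps its $k$ objects and forms a cluster of load 0. A source $s_v$ with $v\in D$ gives at most $\Delta\le k$ objects to active wires. Its remaining objects join the depot, which forms one cluster. The average distortion of this cluster is at most $mk\cdot2R/M=1/k$. □

**Lemma 3** *From a $k$-cluster $\mathfrak P$ of $I(H,m)$ with worst average distortion at most $(3-\delta)/k$, one can compute in polynomial time a dominating set of $H$ with at most $24m$ vertices.*

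*Proof* Fix a central object in each cluster, and call a cluster *local* if it is not based at the depot.

*Step 1: Local clusters have load less than 3.* A local cluster of load $T$ has at most $k+T/\eta$ objects. If $T\ge3$, then by (1) its average distortion is at least

$$\frac{T}{k+T/\eta}\ \ge\ \frac{3}{k+g}\ >\ \frac{3-\delta}{k},$$

a contradiction. A local cluster therefore has fewer than $g$ guests, all at distance less than 3 from its base. In particular, none comes from the depot.

It follows that the cluster has more than $k-g>k/2$ objects from its base. So the base is a source or an anchor, and no second cluster is based there. Call a source or anchor *open* if a cluster is based there, and *closed* otherwise. The bases can be read off from $\mathfrak P$: a cluster is local exactly if it contains no object of the depot, and its base is then the site that holds the majority of its members.

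*Step 2: At most $24m$ sites are closed.* A closed site holds at least $k-1$ objects, and all of them are guests. By Step 1 and Lemma 1(a), at most $343\Delta g$ of them lie in local clusters. By (1), at least $k/2$ lie in clusters based at the depot.

Let $J$ be the total number of guests of the clusters based at the depot. Together these clusters have $M+J$ objects and load at least $JR$. Hence

$$JR\le\tfrac3k(M+J)\le 6mkR+\tfrac12JR .$$

This gives $J\le12mk$, so at most $24m$ sites are closed.

Let $Z$ be the set of vertices $v$ for which $s_v$ or some anchor on a wire $(v,\cdot)$ is closed. Then $|Z|\le24m$.

*Step 3: $Z$ is a dominating set.* Suppose that $Z\cap N[u]=\emptyset$, and consider

$$Y=\mathrm{Up}(u)\cup\bigcup_{v\in N[u]}\mathrm{Low}(v).$$

All sources and anchors in $Y$ are open. Let $\nu$ be their number. The clusters based in $Y$ then contain at least $k\nu$ objects.

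We count the objects at sites of $Y$. Each source holds $k$ of them. A wire $(v,u')$ with $v\in N[u]$ and $u'\ne u$ has equally many anchors and tokens in $Y$, so it contributes $k$ objects per anchor. Each of the $|N[u]|$ wires $(\cdot,u)$ lies entirely in $Y$ and has one token fewer than it has anchors. The pool $t_u$ adds $|N[u]|-1$ objects. So $Y$ holds exactly $k\nu-1$ objects.

Now let $P$ be a cluster based in $Y$ that has a guest from outside $Y$. The gates of the wires $(\cdot,u)$ lie inside $Y$. By Lemma 1(b), $P$ is therefore based at the anchor $a$ of the gate of a wire $(v,u')$ with $v\in N[u]$ and $u'\neq u$, and its guests from outside $Y$ all come from $a'$. Each of them contributes 2 to the load.

Since the load is less than 3, there is only one such guest, and $P$ does not contain the object at $b$. By Lemma 1(c) and $a'\notin Y$, no other cluster based in $Y$ contains that object either, although $b\in Y$.

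So for each object that the clusters based in $Y$ gain from outside $Y$, they miss a different object of $Y$. They contain at most $k\nu-1$ objects, a contradiction. □

**Theorem 1** *There is a constant $C$ such that, for every $0<\varepsilon<1$ and every fixed $k\ge C/\varepsilon^2$, the problem $(\|\cdot\|_\infty,\mathrm{avg})$-$k$-CLUSTER has no polynomial-time $(3-\varepsilon)$-approximation, unless P = NP. This holds even for distinct rational points in $\mathbb R^3$ with the Euclidean distance, or with any other fixed $\ell_p$-distance.*

*Proof* Let $\delta=1/\lceil8/\varepsilon\rceil$, so that $\varepsilon/9\le\delta\le\varepsilon/8$. With $C=81\cdot5000\Delta^2$, the number $k$ is large enough for the construction.

Move the objects of $I(H,m)$ to distinct rational points, each by at most $\delta/(2k)$ in the $\ell_1$-distance. This changes every distance, and hence the average distortion of every set, by at most $\delta/k$. Apply a $(3-\varepsilon)$-approximation to the perturbed instance.

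Suppose that $m$ is the size of a smallest dominating set. By Lemma 2, the returned partition, evaluated in $I(H,m)$, has cost at most

$$\frac{(3-\varepsilon)(1+2\delta)+\delta}{k}\le\frac{3-\varepsilon+7\delta}{k}\le\frac{3-\delta}{k}.$$

Lemma 3 turns it into a dominating set of size at most $24m$. Trying all $m\in\{1,\dots,n\}$ and keeping the smallest dominating set found gives a 24-approximation for $\Delta$-DOMINATING SET. □

For $p=1$, all distances are positive rationals, so Theorem 1 applies to the graph model of [1] as stated. Together with the 2-approximations from [2] and [1, Theorem 8], it separates the local measures.

**Corollary 1** *Unless P = NP, for every sufficiently large $k$, average distortion is the only one of the three local measures for which $(\|\cdot\|_\infty,f)$-$k$-CLUSTER has no polynomial-time 2-approximation on metric instances.*

## 4 Worst Weighted Local Cost

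The depot relies on the division by $|P|$, so the construction above does not carry over to $\|\cdot\|_\infty^w$. For this norm, [1, Corollary 4] excludes ratios below $\frac k{k-1}$. Sites with $k-1$ objects give a bound that does not decay with $k$. We reduce from a problem that is NP-complete for every $k\ge3$ by Kirkpatrick and Hell [13].

> $K_{1,k-1}$-FACTOR
> **Input:** A graph $H$.
> **Question:** Does $H$ contain vertex-disjoint stars, each with $k-1$ leaves, that cover all vertices?

**Theorem 2** *For every $k\ge3$ and $\varepsilon>0$, the problem $(\|\cdot\|_\infty^w,\mathrm{avg})$-$k$-CLUSTER has no polynomial-time $(2-\varepsilon)$-approximation on metric instances, unless P = NP.*

*Proof* Replace each vertex of $H$ by a site with $k-1$ objects at mutual distance $\tau\in(0,1)$. Objects of different sites have distance 1 if the vertices are adjacent, and 2 otherwise. This is a metric.

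Given a factor, let the site of each leaf take one object from the site of the centre of its star. This yields a $k$-cluster with all loads at most $1+k\tau$.

Conversely, suppose that all loads are less than 2. Then each cluster has at most one guest, so it consists of a whole site and one guest from an adjacent site. No cluster is based at the site of this guest, because bases stay whole. A site at which no cluster is based sends its objects to $k-1$ different adjacent bases, and each base receives exactly one object. This defines a factor.

Choosing $\tau$ so small that $(2-\varepsilon)(1+k\tau)<2$ completes the proof. □

## 5 Accumulated Weighted Local Cost

The variant $(\|\cdot\|_1^w,\mathrm{diam})$-$k$-CLUSTER is $k$-MEMBER CLUSTERING [5]. The other two variants are close to cellular clustering [2] and lower-bounded facility location [3, 15], both of which have constant-factor approximations. For metric instances and this norm, the only inapproximability result in [1] is APX-hardness for radius and $k=2$.

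We use the following form of Feige's theorem on maximum coverage [10, Theorem 5.3]. The uniform set size and the bounded frequency are properties of the instances built in its proof. For every $\delta>0$ there are integers $r$ and $B$ for which the following problem is NP-hard.

> GAP COVERAGE
> **Input:** A universe $U$ with $|U|=rm$ and a family $\mathcal S$ of $r$-element subsets of $U$, with each element in at most $B$ sets.
> **"Yes":** Some $m$ sets partition $U$.
> **"No":** Any $m$ sets cover at most $(1-1/e+\delta)|U|$ elements.

Note that $|\mathcal S|\le Bm$. We need a standard consequence.

**Lemma 4** *For every $\delta>0$ and suitable $r$ and $B$, GAP COVERAGE remains NP-hard under the additional promises that $m\ge1/\delta$, that $\mathcal S$ covers $U$, and that in a "no"-instance:*

(a) *any $j\le m$ sets cover at most $(1-e^{-j/m}+\delta)|U|$ elements;*

(b) *any subfamily of pairwise disjoint sets has at most $\sqrt{3\delta}\,m$ members.*

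*Proof* Start from the parameter $\delta/e$. Instances with $m<1/\delta$ can be solved by enumeration. By linear programming, test whether there are non-negative weights on $\mathcal S$ of total $m$ that give each element weight at least 1. An instance that fails this test is not a "yes"-instance.

If the test succeeds, then for every $W\subseteq U$ some set covers at least $|W|/m$ elements of $W$. Suppose that $j$ sets of a "no"-instance leave a fraction $\omega$ of $U$ uncovered. Adding $m-j$ sets greedily leaves a fraction of at most $\omega e^{-1+j/m}$. This is at least $(1-\delta)/e$, so $\omega\ge e^{-j/m}-\delta$, which is (a).

For $tm$ disjoint sets we have $t\le1$, and (a) gives $\delta\ge e^{-t}-1+t\ge t^2/3$. This is (b). □

For average distortion, we use the incidence construction of Guha and Khuller [11], which Jain et al. [12] adapted to $k$-MEDIAN. If every object may be a centre, it yields only $1+1/e$ for that problem; see Anand and Lee [4] for a discussion and an improvement. With lower-bounded sizes it yields more, because a centre cannot serve its close objects without also being filled up with distant ones.

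**Theorem 3** *For every $\varepsilon>0$ and every sufficiently large fixed $k$, the problem $(\|\cdot\|_1^w,\mathrm{avg})$-$k$-CLUSTER has no polynomial-time $(1+\ln2-\varepsilon)$-approximation on metric instances, unless P = NP.*

*Proof* Take an instance from Lemma 4 with $\delta\le\frac13$, and let $k\ge\max\{2,r,B\}/\delta$. Create a *hub* for each set and $q=\lceil k/r\rceil$ *copies* of each element. The hub of $S$ has distance 1 from a copy of $x$ if $x\in S$, and distance 3 otherwise. All other pairs have distance 2. This is a metric. The number $Q=qrm$ of copies satisfies

$$(1-\delta)Q\le km\le Q,\qquad |\mathcal S|\le\delta Q .$$

For a "yes"-instance, cluster the hub of each set in the partition with the copies of its elements, and add the remaining hubs arbitrarily. The cost is at most $(1+2\delta)Q$.

For a "no"-instance, consider any $k$-cluster. It has at most $2Q/k\le\delta Q$ clusters. Suppose that $tm$ of them have a hub as their central object. Let $A$ be the number of copies in these clusters, and let $A_1$ be the number of those at distance 1 from their central hub. The size constraint gives

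$$Q\ge A\ge tmk-|\mathcal S|\ge\bigl(t(1-\delta)-\delta\bigr)Q .$$

Hence $t\le1+3\delta\le2$ and $A\ge(t-3\delta)Q$. Apply Lemma 4(a) to at most $m$ of the corresponding sets. Any further sets cover a fraction of at most $3\delta$ of $U$, so

$$A_1\le(1-e^{-t}+4\delta)Q .$$

Each of the other $Q-A$ copies is central or has distance 2 from its central object. The cost is therefore at least

$$A_1+3(A-A_1)+2(Q-A)-2\delta Q\ \ge\ (t+2e^{-t}-13\delta)Q\ \ge\ (1+\ln2-13\delta)Q,$$

since $t+2e^{-t}$ is smallest at $t=\ln2$. Choosing $\delta$ small enough gives the claim. □

*Remark 1* The estimate for "no"-instances does not use that a centre belongs to its own cluster. So the bound $1+\ln2>1.693$ also holds for lower-bounded facility location with a uniform bound, no opening costs and a facility at every client. Uncapacitated facility location, in contrast, is 1.488-approximable [14].

**Theorem 4** *For every $\varepsilon>0$ and every sufficiently large fixed $k$, neither $(\|\cdot\|_1^w,\mathrm{rad})$- nor $(\|\cdot\|_1^w,\mathrm{diam})$-$k$-CLUSTER has a polynomial-time $(2-\varepsilon)$-approximation, unless P = NP. This holds even if all distances are 1 or 2.*

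*Proof* Take an instance from Lemma 4 with $\delta\le\frac13$, and let $k\ge rB^2/\delta$. For each measure we construct a graph with $n\ge km$ vertices. Adjacent vertices have distance 1 and all other pairs have distance 2, which is always a metric.

*Radius.* Write $k-1=qr+s$ with $0\le s<r$. Create $q$ copies of each element. For each set, create a hub and $s$ private vertices. Join each hub to its private vertices and to all copies of its elements. Since $|\mathcal S|\ge m$, we have $n\ge km$.

Hubs have degree exactly $k-1$, and all other vertices have degree at most $B<k-1$. So the clusters of radius 1 are exactly the closed neighbourhoods of hubs.

*Diameter.* Create one vertex for each element and $rB$ private vertices for each set. Let $\hat S$ consist of the elements and the private vertices of $S$, and make each $\hat S$ a clique. Add $m$ disjoint cliques of $k-r-rB$ vertices each, called *blocks*. Join every block to all elements and all private vertices. Again $n\ge km$.

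A cluster of diameter 1 meets at most one block, so it has at least $r+rB$ vertices outside the blocks. At most $1+B(r-1)\le rB$ of them are elements. It therefore contains a private vertex of some set $S$, and its vertices outside the blocks all lie in $\hat S$. So the clusters of diameter 1 are exactly the unions of one block and one $\hat S$.

In both graphs, each cluster of local cost 1 has exactly $k$ vertices and belongs to a set of $\mathcal S$, and disjoint clusters belong to disjoint sets. For a "no"-instance, Lemma 4(b) shows that every $k$-cluster costs at least

$$2n-\sqrt{3\delta}\,mk\ge(2-\sqrt{3\delta})\,n .$$

For a "yes"-instance, the partition gives $m$ disjoint clusters of local cost 1, which miss at most $rB^2m\le\delta n$ vertices. Add all of these to one of the clusters. Since $k\le n/m\le\delta n$, the cost is at most $(1+2\delta)n$. Choosing $\delta$ small enough gives the claim. □

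For distances 1 and 2, every $k$-cluster is a 2-approximation, so Theorem 4 is optimal on these instances.

## 6 Conclusions

Table 1 compares the new bounds with those of [1]. For large $k$, all nine variants now have a lower bound of at least $1+\ln2-\varepsilon$, and eight have one of at least $2-\varepsilon$. The optimal ratio 2 for the worst radius and diameter does not extend to the worst average distortion, even in $\mathbb R^3$.

**Table 1** Lower bounds for metric instances. An entry $\rho$ excludes a polynomial-time $(\rho-\varepsilon)$-approximation unless P = NP. Bold entries are new, and a star means that $k$ must be sufficiently large in terms of $\varepsilon$.

| | rad | diam | avg |
|---|---|---|---|
| $\Vert\cdot\Vert_\infty$ | 2 for $k\ge3$ [1] | 2 for $k\ge3$ [1] | **3**\* (Theorem 1) |
| $\Vert\cdot\Vert_\infty^w$ | 2 for $k\ge4$ [1] | 2 for $k\ge3$ [1] | **2** for $k\ge3$ (Theorem 2), previously $\frac k{k-1}$ [1] |
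| $\Vert\cdot\Vert_1^w$ | **2**\* (Theorem 4) | **2**\* (Theorem 4) | **1 + ln 2**\* (Theorem 3) |

We have not shown that the new bounds can be attained on general metrics. In particular, Theorem 1 restricts the constant asked for in [1] but does not provide an algorithm. It would be interesting to know whether 3 is the exact threshold. Our wires also use the third dimension to avoid crossings, and we do not know whether the same bound holds in the plane.
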